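# When Is the Sampled Coherent-Risk Policy Gradient a Gradient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamar, Chow, Ghavamzadeh and Mannor estimate the policy gradient of a coherent risk measure by solving a convex program over $N$ sampled outcomes. The estimator is biased, and its guarantees require $N\to\infty$. We ask whether, with $N$ held fixed, its mean is the gradient of *any* objective. For CVaR it is, and that objective is again a coherent risk. For mean-semideviation it is not, at any $N\ge3$. Under a regularity assumption that allows kinks, we characterize the risk measures that have this property across batch sizes: they are the sums of functions of single event probabilities. Our main result is a rigidity theorem. Among risk envelopes defined by finitely many moment constraints, the property holds *only for finite mixtures of CVaRs*.

## 1 Introduction

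Tamar et al. [1] gave one policy gradient algorithm for all static coherent risk measures. It draws a batch of $N$ outcomes, solves the dual program of the risk measure on the empirical distribution, and uses the saddle point to weight the likelihood ratios. The resulting estimate is consistent as $N\to\infty$.

In practice $N$ is fixed, so the bias does not vanish. If the mean of the estimate is the gradient of some other function, the algorithm is still an exact stochastic gradient method, and we can ask what it minimizes. Otherwise it follows a vector field with nonzero curl. Bounds on the size of the bias do not distinguish these cases.

We determine which case occurs. Our results are:

- An exact objective for CVaR and all spectral measures at each batch size, and a proof that none exists for mean-semideviations or expectiles when $N\ge3$.
- A necessary and sufficient condition for a general, possibly nonsmooth, risk measure (Theorem 4.4).
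- A characterization of CVaR mixtures as the only measures with finitely many moment constraints that meet this condition (Theorem 5.1).

The negative results hold for every baseline and every choice of generalized gradient.

**Related Work.** Existing analyses treat the bias as an error to be removed by enlarging the batch. See [1] for coherent risk, [2] for CVaR, [3] for distortion measures, and [4] for expectiles. Huang et al. [5] study a different issue, the suboptimality of stationary points of the true objective.

Another line of work begins with a finite-sample objective. Dentcheva and Ruszczyński [6] introduced mini-batch risk forms, and Parmas et al. [7] construct unbiased gradient estimators for expected order statistics. Proposition 4.2 uses the leave-one-out device of [7, 8] to show that, for spectral measures, the estimator of [1] is already of this kind. Our main contribution is the converse, which to our knowledge has not been studied.

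Nota and Thomas [9] asked whether the policy gradient is a gradient in connection with discounting. Gao et al. [10] interpret batch-dependent updates as games. Our starting point, Lemma 4.1, is a form of the cycle test for potential games [11].

## 2 Preliminaries

Costs take values in a finite set $S\subset\mathbb R$, and $\Delta(S)$ is the simplex of laws on $S$. We write $e_x$ for the unit vector at $x$, $p(A)=\sum_{x\in A}p_x$, and $\partial_{xy}$ for the derivative in the direction $e_y-e_x$.

### 2.1 Coherent Risk Measures

Let $\rho$ be a law-invariant coherent risk measure on the bounded random variables of an atomless probability space. Its restriction to $\Delta(S)$ is denoted by $f$. Its *profile* is $g(s)=\rho(1_E)$, where $P(E)=s$.

**Assumption 2.1.** The profile satisfies $g(0+)=0$. For each $k$, the map $(p,z)\mapsto\rho(\sum_{i\le k}p_i\delta_{z_i})$ is semialgebraic, or more generally definable in an o-minimal structure [12].

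This covers CVaR, semideviations, expectiles, higher-moment measures, and $\chi^2$ and relative-entropy balls. The first condition makes $f$ continuous. It also gives $\rho(Z)=\max_{\xi\in\mathcal U}\mathbb E[\xi Z]$ with a weakly compact *risk envelope* $\mathcal U\subset L^1$.

For $S=\{z_0<\dots<z_k\}$ and a nondecreasing $h$ with $h(0)=0$ and $h(1)=1$, put
$$\rho_h(Z)=z_0+\sum_{i=1}^k(z_i-z_{i-1})\,h\big(P(Z\ge z_i)\big).$$
Concave $h$ give the *spectral* measures, and $h(s)=\min(s/\alpha,1)$ gives $\mathrm{CVaR}_\alpha$. Subadditivity implies $\rho\le\rho_g$.

By Kusuoka's theorem, $\rho$ is a supremum of spectral measures [13, Ch. 4]. Since a concave $h$ has $h'(s)\le1/s$, the function $f$ is locally Lipschitz on the relative interior of each face. We also use the inequality $\rho(\mathbb E[Z\mid\mathcal G])\le\rho(Z)$, valid for every sub-$\sigma$-algebra $\mathcal G$ [13, Ch. 4].

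### 2.2 The Sampled Gradient

Let $\omega_1,\dots,\omega_N$ be independent draws from a smooth positive family $P_\theta$ on a finite space. Let $Z_i=Z(\omega_i)$, and let $n=\sum_ie_{Z_i}$ be the vector of counts. Collecting the coefficient of each likelihood ratio in [1, Eq. (8)] gives
$$\widehat\nabla_N=\frac1N\sum_{i=1}^N\nabla_\theta\log P_\theta(\omega_i)\,w_{Z_i}(n).\tag{1}$$
The *weights* $w(n)$ are the envelope-theorem expression for the gradient of $f$ at $n/N$, within the face that contains $n/N$ in its relative interior.

We take this as the definition, with two freedoms. At a kink, $w(n)$ may be any Clarke generalized gradient. An arbitrary batch-dependent constant, or *baseline*, may also be added to all its coordinates.

## 3 Problem Formulation

Let $p_\theta$ be the law of $Z$ under $P_\theta$. We call the sampled gradient *integrable on $S$* if there is a function $R$ on $\Delta(S)$ such that
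$$\mathbb E[\widehat\nabla_N]=\nabla_\theta R(p_\theta)$$
for every family $P_\theta$ with costs in $S$. We do not require $R$ to be a risk measure, or to be related to $\rho$.

It suffices to test one problem: a softmax policy over $|S|$ actions whose deterministic costs are the elements of $S$. Our goal is to identify the risk measures that pass this test.

## 4 Integrability of the Sampled Gradient

Let $N\ge2$. For a count vector $m$ of total $N-2$, define
$$D_{xy}(m)=w_y(m+e_x+e_y)-w_x(m+e_x+e_y).$$

**Lemma 4.1.** *The sampled gradient is integrable on $S$ if and only if, for all $m$ and all distinct $x,y,z\in S$,*
$$D_{xy}(m)+D_{yz}(m)+D_{zx}(m)=0.\tag{2}$$

Baselines cancel in (2), so they cannot restore integrability. All proofs are in the appendices. We first apply the lemma to the two examples of [1].

### 4.1 Example 1: CVaR and Spectral Measures

Let $\rho=\rho_g$ with $g$ concave. Choose a supergradient $\sigma_k$ of $g$ at $k/N$ for $1\le k<N$, and set $\sigma_N=0$. With $\nu(t)=\#\{j:Z_j>t\}$, a valid choice of weights is
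$$w_x(n)=\int_{-\infty}^x\sigma_{\nu(t)}\,dt.\tag{3}$$
Write $Z_{[1]}\ge\dots\ge Z_{[N]}$ for the ordered costs.

**Proposition 4.2.** *With the weights (3),*
$$\mathbb E[\widehat\nabla_N]=\nabla_\theta\,\mathbb E\Big[\frac1N\sum_{k=1}^N\sigma_kZ_{[k]}\Big].$$
*If $g(1/N)<1$, this objective equals $\kappa\rho_{g_N}(Z)$, where $1-g(1/N)\le\kappa\le1$, the function $g_N$ is concave, and $\|g_N-g\|_\infty\le2g(N^{-1/2})$.*

For CVaR with $1/N\le\alpha<1$, let $k=\lfloor\alpha N\rfloor$. Taking left derivatives in (3) gives the usual weights $(Z_i-Z_{[k+1]})_+/\alpha$. Up to the factor $k/(\alpha N)$, the usual CVaR estimator is therefore *exactly unbiased* for a coherent objective: the expected average of the $k$ worst costs in a batch.

In particular, suppose that $\log P_\theta$ has bounded first and second derivatives. The standard bound for unbiased stochastic gradient descent [14] then gives $\mathbb E\|\nabla_\theta\rho_{g_N}\|^2=O(T^{-1/2})$ at a random one of $T$ iterates, with no growth in the batch size.

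### 4.2 Example 2: Mean-Semideviation

Define
$$F(q,s,\epsilon)=\rho\big((1-q-s)\delta_0+q\delta_\epsilon+s\delta_1\big),\qquad\eta(s)=\frac{1-g(s)}{1-s}.$$

**Proposition 4.3.** *Let $N\ge3$, and suppose that $F$ is $C^2$ near $(1/N,1/N,0)$. For $m=(N-2)e_0$ and $\epsilon\downarrow0$,*
$$D_{0\epsilon}(m)+D_{\epsilon1}(m)+D_{10}(m)=-\epsilon\,\frac{N-2}{N}\,\eta'(1/N)+o(\epsilon).$$

For the mean-semideviation $\mathbb EZ+c\|(Z-\mathbb EZ)_+\|_r$, with $0<c\le1$ and $1\le r<\infty$, we have $\eta(s)=1-cs^{1/r}$. For the expectile defined by $\beta\,\mathbb E(Z-\rho)_+=\mathbb E(\rho-Z)_+$, with $\beta>1$, we have $\eta(s)=1/(1+(\beta-1)s)$.

In both cases $F$ is smooth near the required point, because the mean or expectile lies strictly between the two groups of atoms. Also $\eta'$ never vanishes. Integrability thus fails at every batch size $N\ge3$.

### 4.3 General Characterization

We call $f$ an *event sum* if there are continuous functions $h_A:[0,1]\to\mathbb R$ such that
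$$f(p)=\sum_{A\subset S}h_A\big(p(A)\big)\qquad\text{on }\Delta(S).$$

**Theorem 4.4.** *Under Assumption 2.1, the following are equivalent for each finite $S$.*

*(a) There is an integer $B\ge1$ such that, for all large $N$ coprime to $B$, some choice of weights is integrable on $S$.*

*(b) For all distinct $x,y,z\in S$, we have $\partial_{xy}\partial_{yz}\partial_{zx}f=0$ in the sense of distributions on the open simplex.*

*(c) The function $f$ is an event sum.*

*(d) There is an integer $B\ge1$ such that, for all $N\ge2$ coprime to $B$, every choice of weights is integrable on $S$.*

*If $f$ is $C^1$ on the open simplex, one may take $B=1$ in (d).*

The integer $B$ keeps empirical laws away from kinks, which for CVaR are met when $\alpha N$ is an integer. The proof uses only that $f$ is continuous, definable and locally Lipschitz on open faces. With these properties it also applies without law invariance, taking $S$ to be the outcome space.

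Spectral measures are event sums, but there are others.

**Proposition 4.5.** *Let $k(z_1,z_2,z_3)$ be the mean-semideviation, with $c=1$ and $r=2$, of the empirical law of three numbers. Let $Z_1,Z_2,Z_3$ be independent copies of $Z$. The coherent measure $\rho(Z)=\mathbb E\,k(Z_1,Z_2,Z_3)$ is not spectral, yet its sampled gradient is integrable for all $S$ and all $N\ge2$.*

## 5 Envelopes with Finitely Many Constraints

The algorithm of [1] takes as input an explicit convex program for the envelope. A natural law-invariant form of this input is
$$\mathcal U=\Big\{\xi:\ a\le\xi\le b,\quad\mathbb E\xi=1,\quad\mathbb E\varphi_j(\xi)\le0\ \ (j=1,\dots,J)\Big\}.\tag{4}$$
Here $0\le a\le1\le b\le\infty$, and each $\varphi_j$ is continuous and convex on $[a,b]\cap\mathbb R$. The functions need not be smooth or strictly convex. The class includes CVaR, entropic value-at-risk, $\chi^2$ balls, higher-moment measures, and finite intersections of their envelopes.

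For (4), the function $f$ is concave, since the constraints are jointly convex in the variables $(p_x,p_x\xi_x)$. The saddle point in [1] gives the weights
$$w_x=\max_{a\le t\le b}\Big\{t(x-\lambda_0)-\sum_j\lambda_j\varphi_j(t)\Big\},$$
where $\lambda_0,\dots,\lambda_J$ are the empirical multipliers. By weak duality these form a supergradient of $f$, so they are weights in the sense of Section 2.2.

**Theorem 5.1.** *Let $\rho$ satisfy Assumption 2.1 and have an envelope of the form (4). The following are equivalent.*

*(a) For every finite $S$ and all sufficiently large $N$, some choice of weights is integrable on $S$.*

*(b) The measure $\rho$ is a finite convex combination of measures $\mathrm{CVaR}_{\alpha_i}$ with $\alpha_i\in(0,1]$.*

For any other measure in this class, there is therefore a single softmax bandit on which, for infinitely many $N$, no choice of multipliers or baseline makes the mean update a gradient field.

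The proof rests on a symmetry. An event sum that vanishes on the boundary of a simplex with at least three vertices is invariant under permutations of the probabilities. We apply this to $\rho-\rho_g$ as two costs merge. An induction on $J$ shows that $g$ is piecewise linear, and an induction on the number of atoms then gives $\rho=\rho_g$.

## 6 Numerical Illustration

Take three actions with costs $0,\frac12,1$, and let $N=3$. The table gives the left side of (2) for $(x,y,z)=(0,\frac12,1)$.

| Risk measure | $m=e_0$ | $m=e_{1/2}$ | $m=e_1$ |
|---|---|---|---|
| $\mathrm{CVaR}_{1/3}$ | $0$ | $0$ | $0$ |
| Mean-semideviation ($c=1$, $r=2$) | $\frac{\sqrt3}{12}$ | $\frac{\sqrt3}{12}-\frac{\sqrt6}{8}$ | $\frac{\sqrt6}{8}-\frac{\sqrt3}{6}$ |

The CVaR algorithm performs exact stochastic gradient descent on $\mathbb E\max(Z_1,Z_2,Z_3)$. The semideviation field has curl approximately $0.289\,p_0-0.324\,p_{1/2}+0.035\,p_1$.

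The second row uses the exact derivative of the semideviation. The formula printed in [1, Proposition 4.3] omits a factor $\frac12$ in its squared term.

## 7 Conclusion

At a fixed batch size, the sampled coherent-risk gradient need not be the gradient of any objective. Under Assumption 2.1, having such an objective across batch sizes is equivalent to being an event sum. Among envelopes with finitely many moment constraints, this singles out the mixtures of CVaRs.

For the other measures in that class, an exact method needs a different estimator. One option is to apply the likelihood-ratio method to the mini-batch form of [6]. Our results concern static risk. We have not treated dynamic risk, or measures with $g(0+)>0$ such as total-variation balls.

## Appendix A. Proofs of Lemma 4.1 and Propositions 4.2 and 4.3

**Lemma 4.1.** Define the polynomials
$$G_x(p)=\sum_{y_2,\dots,y_N}p_{y_2}\cdots p_{y_N}\,w_x(e_x+e_{y_2}+\dots+e_{y_N}).$$
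Conditioning on one sample gives $\mathbb E\widehat\nabla_N=\sum_xG_x(p_\theta)\nabla_\theta p_\theta(x)$. By the Poincaré lemma, integrability means that the form $\sum_xG_x\,dp_x$ is closed on the simplex.

Let $m$ be multinomial with parameters $(N-2,p)$. Differentiation gives
$$\frac{\partial G_y}{\partial p_x}-\frac{\partial G_x}{\partial p_y}=(N-1)\,\mathbb E D_{xy}(m).$$
The curl on the pair $(e_y-e_x,e_z-e_x)$ is therefore $N-1$ times the expectation of the left side of (2). The multinomial probabilities are linearly independent functions of $p$, so all these curls vanish exactly when (2) holds. ∎

**Proposition 4.2.** Translate the costs to be nonnegative. Put
$$\Gamma(j)=\frac1N\sum_{k\le j}\sigma_k,\qquad K=\int_0^\infty\Gamma(\nu(t))\,dt=\frac1N\sum_k\sigma_kZ_{[k]}.$$
Let $K^{(-i)}$ be the same integral with sample $i$ omitted from $\nu$. Then $w_{Z_i}/N=K-K^{(-i)}$. Since $K^{(-i)}$ is independent of $\omega_i$ and likelihood ratios have mean zero,
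$$\mathbb E\widehat\nabla_N=\mathbb E\Big[K\sum_i\nabla_\theta\log P_\theta(\omega_i)\Big]=\nabla_\theta\mathbb EK.$$

Concavity of $g$ gives $g(j/N)-g(1/N)\le\Gamma(j)\le g(j/N)$. Hence $\kappa=\Gamma(N)$ lies in the stated interval, and $|\Gamma(j)/\kappa-g(j/N)|\le g(1/N)$.

Set $g_N(s)=\mathbb E\Gamma(X)/\kappa$ with $X\sim\mathrm{Bin}(N,s)$, so that $\mathbb EK=\kappa\rho_{g_N}$. This is the Bernstein polynomial of a nondecreasing concave sequence, so it is nondecreasing and concave. Finally, subadditivity of $g$ and Jensen's inequality give
$$\mathbb E|g(X/N)-g(s)|\le g\big(\mathbb E|X/N-s|\big)\le g(N^{-1/2}).\qquad∎$$

**Proposition 4.3.** Condition on whether the cost equals $1$. For small $\epsilon$ of either sign, this gives
$$F(q,s,\epsilon)\ge g(s)+\epsilon q\,\eta(s),$$
with equality at $\epsilon=0$. Thus $\partial_\epsilon F(q,s,0)=q\eta(s)$.

Evaluate $g'$, $\eta$ and $\eta'$ at $1/N$. The two-valued batches give $D_{0\epsilon}=\epsilon g'$ and $D_{10}=-g'$. The third batch gives
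$$D_{\epsilon1}=(\partial_s-\partial_q)F(1/N,1/N,\epsilon)=g'+\epsilon(\eta'/N-\eta)+o(\epsilon).$$
Add these and use $g'=\eta-(1-1/N)\eta'$. ∎

## Appendix B. Proofs of Theorem 4.4 and Proposition 4.5

We use the following standard facts [12].

- Derivatives, and pointwise limits of definable families, are definable.
- A definable function of one variable is piecewise $C^k$ and monotone, with finitely many pieces.
- Definable sets decompose into finitely many $C^k$ cells, and a definable function on an open set is $C^k$ off a closed definable set of smaller dimension.
- The frontier $\overline X\setminus X$ of a nonempty definable set has smaller dimension than $X$.

All four conditions hold when $|S|\le2$, so assume $|S|\ge3$. The implication (d)⇒(a) is immediate. Gradients are taken modulo constant vectors.

### B.1 Proof that (a) implies (b)

**Step 1: kinks lie on hyperplanes $p(A)=c$.** Outside a closed definable set $\Sigma$ of codimension at least two in the open simplex, the points where $f$ is not locally $C^1$ form finitely many connected $C^1$ hypersurfaces, across which $\nabla f$ has distinct continuous one-sided limits.

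To see this, apply the frontier inequality to the graph of $\nabla f$. Over a generic point of a hypersurface there are only finitely many cluster values. Local boundedness and connectedness of each side leave one value per side. Now subdivide the hypersurface according to whether the two values agree.

Fix a point $p^*$ on one of these hypersurfaces, with normal $u$. Since $f$ is continuous, the limits on the negative and positive sides have the form $\gamma$ and $\gamma+\lambda u$, with $\lambda\ne0$. Suppose that $u_x<u_y<u_z$ for some $x,y,z$.

Along the batch sizes in (a), choose count vectors $n_N$ with $n_N-Np^*$ bounded. Pass to a diagonal subsequence on which $n_N-Np^*\to v$ and
$$w(n_N+k)\to\gamma+\lambda\tau(k)u$$
for every integer vector $k$ of sum zero. The limits have this form by upper semicontinuity of the generalized gradient. Moreover, $\tau(k)=0$ when $\langle u,v+k\rangle<0$, and $\tau(k)=1$ when $\langle u,v+k\rangle>0$.

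Apply (2) with $m=n_N+k-e_y-e_z$ and take limits:
$$(u_z-u_y)\tau(k)=(u_z-u_x)\tau(k+e_x-e_y)-(u_y-u_x)\tau(k+e_x-e_z).$$
If $\tau(k)\ne0$, then $\tau$ is also nonzero at a point where $\langle u,\cdot\rangle$ is smaller by at least $u_y-u_x$. Iterating from the positive side reaches the negative side, a contradiction.

Thus every normal takes only two values, and is proportional to some $1_A$ modulo constants. Its direction is constant on a connected hypersurface. It follows that $f$ is $C^1$ outside $\Sigma$ and finitely many hyperplanes $p(A_i)=c_i$, with $0<c_i<1$.

Replace $B$ by a multiple that is divisible by the denominators of all rational $c_i$. For $N$ coprime to $B$, no point $n/N$ lies on these hyperplanes.

**Step 2: an identity on large triangles.** Fix distinct $x,y,z$. For a positive vector $r$ with $\ell=1-\sum_tr_t>0$, consider the triangle with vertices
$$v_x=r+\ell e_x,\qquad v_y=r+\ell e_y,\qquad v_z=r+\ell e_z.$$
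By dimension counting, there is an open set of full measure of vectors $r$ for which the sides avoid $\Sigma$ and the vertices avoid the hyperplanes. Take such an $r$ with $Mr$ integral, where $M$ is a prime not dividing $B$. These choices are dense.

Let $N$ be a large multiple of $M$ that is coprime to $B$. Sum (2) over all $m=Nr+m'$, where $m'$ is a count vector on $\{x,y,z\}$ of total $N\ell-2$. Each batch inside the triangle contributes
$$(w_y-w_x)+(w_z-w_y)+(w_x-w_z)=0.$$
Only the sides remain. With $F_{xy}(t)=f(v_x+t(e_y-e_x))$, we obtain
$$\sum_{\rm cyc}\ \sum_{j=1}^{N\ell-1}F_{xy}'(j/N)=0.\tag{5}$$

Each $F'=F'_{xy}$ is bounded, piecewise monotone, and continuous at the grid points. Let $\psi(t)=t-\lfloor t\rfloor-\frac12$. Euler summation gives
$$\sum_{j=1}^{N\ell-1}F'(j/N)=N\big(F(\ell)-F(0)\big)-\frac{F'(0)+F'(\ell)}2+\int_0^\ell\psi(Nt)\,dF'(t).\tag{6}$$
The first terms cancel around the triangle.

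To remove the integrals, average over the batch sizes $N=M(kB\pm1)$, for $k$ in a growing interval of large integers. For irrational $t$, the average of $\psi(Nt)$ tends to zero by equidistribution. A rational $t$ carries mass of $dF'$ only at a crossing of a hyperplane with rational $c_i$. There $Nt\equiv\pm Nc_i\pmod 1$, with a sign independent of $N$. The two batch sizes $M(kB\pm1)$ then cancel, because $\psi$ is odd off the integers. By dominated convergence, the averaged integrals tend to zero.

Equations (5) and (6) now give
$$\sum_{\rm cyc}\big[\partial_{xy}f(v_x)+\partial_{xy}f(v_y)\big]=0.$$
Since $\partial_{xy}+\partial_{yz}+\partial_{zx}=0$, this is
$$\partial_{yz}f(v_x)+\partial_{zx}f(v_y)+\partial_{xy}f(v_z)=0.\tag{7}$$
By density and continuity, (7) holds for almost every $r$.

**Step 3: shrinking the triangles.** Let $p$ be the centroid, so that $v_x=p+\ell d_x$ with $d_x=e_x-\frac13(e_x+e_y+e_z)$. Integrate (7) against a test function $\chi(p)$. For almost every small $\ell$,
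$$\int f(p)\sum_{\rm cyc}\partial_{yz}\chi(p-\ell d_x)\,dp=0.$$

Write $X=\partial_{yz}$, $Y=\partial_{zx}$ and $W=\partial_{xy}$. The derivative along $d_x$ is $(Y-W)/3$, and
$$\sum_{\rm cyc}X=0,\qquad\sum_{\rm cyc}X(Y-W)=0,\qquad\sum_{\rm cyc}X(Y-W)^2=-9XYW.$$
The cyclic sum in the integrand is therefore $-\frac12\ell^2XYW\chi+O(\ell^3)$. Dividing by $\ell^2$ and letting $\ell\to0$ proves (b).

### B.2 Proof that (b) implies (c)

We use the following case of a theorem of Kleitman and Lovász [15, 16]:

> A polynomial in $(u_x)_{x\in S}$ vanishes on every vector with at most two distinct coordinates if and only if it belongs to the ideal generated by the products $(u_y-u_x)(u_z-u_y)(u_x-u_z)$.

Fix $x_0\in S$ and use the coordinates $p_x$, $x\ne x_0$. Let $\mathcal A$ be the family of nonempty subsets of $S\setminus\{x_0\}$. Let $\mathcal I$ be the ideal of polynomials in $(u_x)_{x\ne x_0}$ that vanish on all the lines $\mathbb R1_A$, $A\in\mathcal A$. For $Q\in\mathcal I$, apply the theorem to $Q((u_x-u_{x_0})_x)$ and then set $u_{x_0}=0$. Together with (b), this shows that $Q(\partial)f=0$.

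**Decomposition.** Let $d=|\mathcal A|-1$. For distinct $A,C\in\mathcal A$, choose a direction $v_{AC}$ with $v_{AC}(A)=1$ and $v_{AC}(C)=0$. Set
$$Q_A(u)=\prod_{C\ne A}\langle v_{AC},u\rangle.$$
If $v(A)=0$, then $\langle v,\cdot\rangle Q_A\in\mathcal I$. The distribution $Q_A(\partial)f$ is thus constant on the convex slices where $p(A)$ is fixed. We may write it as $h_A^{(d)}(p(A))$ for a distribution $h_A$ on $(0,1)$.

The remainder $f_0=f-\sum_Ah_A(p(A))$ is annihilated by $\mathcal I$ and by each $Q_A$. Every form $Q$ of degree $d$ equals $\sum_AQ(1_A)Q_A$ modulo $\mathcal I$. Hence all derivatives of $f_0$ of order $d$ vanish, and $f_0$ is a polynomial.

On forms of degree $j$, the pairing $(Q,P)\mapsto Q(\partial)P$ is nondegenerate, and $Q(\partial)p(A)^j=j!\,Q(1_A)$. The forms annihilated by the degree-$j$ part of $\mathcal I$ are therefore exactly the span of the $p(A)^j$. Each homogeneous part of $f_0$ can thus be absorbed into the $h_A$.

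**Regularity.** Let $\nabla^{v}$ denote the forward difference with step $v$. Locally, for small $t$,
$$\Big(\prod_{C\ne A}\nabla^{tv_{AC}}\Big)f(p)=\sum_{j=0}^d(-1)^{d-j}\binom dj\,h_A\big(p(A)+jt\big).\tag{8}$$
Average in $t$ against a smooth probability density of small support. The terms with $j\ge1$ become smooth, so $h_A$ is continuous on $(0,1)$. The same argument shows that $h_A$ is $C^1$ near $c$ whenever $f$ is $C^1$ near some interior point with $p(A)=c$.

**Boundary values.** Each term may be viewed as a function of $p(A)$ or of $p(S\setminus A)$. We show by induction on $|A|$, for every nonempty proper $A\subset S$, that the corresponding term has a limit as $p(A)\to0$.

Approach a law with support exactly $S\setminus A$ along a segment from the interior. The terms corresponding to proper subsets of $A$ converge by induction. All other terms, except the one for $A$, have arguments converging inside $(0,1)$. Since $f$ converges, so does the term for $A$. The representation therefore extends to $\Delta(S)$.

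### B.3 Proof that (c) implies (d)

Combine complementary sets so that the sum runs over $\mathcal A$. The set where $f$ is not locally $C^1$ is definable and has empty interior, so it contains only finitely many slices $p(A)=c$. By (8), each $h_A$ is $C^1$ off a finite subset of $(0,1)$. These subsets are empty if $f$ is $C^1$.

Let $B$ be a common denominator of the rational exceptional points. For $N$ coprime to $B$, the function $f$ is $C^1$ near each empirical law within its face. Consequently,
$$D_{xy}(m)=\sum_A\big(1_A(y)-1_A(x)\big)\,h_A'\Big(\frac{m(A)+1}{N}\Big).$$
The cyclic sum is zero, and Lemma 4.1 applies. This completes the proof of Theorem 4.4. ∎

### B.4 Proof of Proposition 4.5

Coherence is inherited from $k$, as in [6], and Assumption 2.1 holds. The function $f$ is cubic, with
$$\partial_{xy}^3f=6\big[k(y,y,y)-3k(x,y,y)+3k(x,x,y)-k(x,x,x)\big].$$
By translation invariance, homogeneity and antisymmetry, this is a fixed multiple of $y-x$. Since $X+Y+W=0$ implies $3XYW=X^3+Y^3+W^3$, condition (b) holds. Hence (d) holds with $B=1$.

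On the uniform law on $\{0,t,1\}$, a spectral measure is affine in $t\in[0,1]$. The terms of $\rho$ with a repeated sample are affine in $t$, but $k(0,t,1)$ is not. Thus $\rho$ is not spectral. ∎

## Appendix C. Proof of Theorem 5.1

Proposition 4.2 gives (b)⇒(a). For the converse, call $\rho$ *admissible of order $J$* if it satisfies Assumption 2.1, has an envelope (4) with $J$ moment constraints, and is an event sum on every finite set. By Theorem 4.4, it suffices to prove that admissible measures are finite mixtures of CVaRs. Their profiles are concave, because $f$ is.

**Lemma C.1 (Symmetry).** *Let $\rho$ be admissible and $k\ge3$. Suppose that $\rho=\rho_g$ on laws with fewer than $k$ atoms. If $|S|=k$, then $H=\rho-\rho_g$ is a symmetric function of the probabilities on $\Delta(S)$.*

For $k=3$ the hypothesis always holds, by translation invariance and homogeneity.

*Proof.* The function $H$ is an event sum that vanishes on the boundary. Fix all but three probabilities, and let those three have total $t$. On this triangle,
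$$H=C+h_1(p_1)+h_2(p_2)+h_3(p_3),\qquad h_i(0)=0.$$
The boundary condition says that $h_i(u)=-C-h_j(t-u)$ whenever $i\ne j$. Hence $h_1=h_2=h_3$, and $H$ is invariant under every transposition. ∎

We next describe how $\rho$ breaks ties. For an event $E$ of probability $s$ and $G\in\{E,E^c\}$, define
$$\rho^G(Y)=\lim_{\epsilon\downarrow0}\frac{\rho(1_E+\epsilon Y1_G)-\rho(1_E)}\epsilon=\max\big\{\mathbb E[\xi Y1_G]:\ \xi\in\mathcal U,\ \mathbb E[\xi1_E]=g(s)\big\}.\tag{9}$$
The second equality is Danskin's formula, which applies because $\mathcal U$ is weakly compact.

**Lemma C.2 (Removing a constraint).** *Let $\rho$ be admissible of order $J\ge1$. Suppose that $g$ is $C^2$ near $s$ and $g''(s)\ne0$. Then, for both choices of $G$, the functional $\rho^G$ is a positive multiple of an admissible measure of order $J-1$ on $G$.*

*Proof.* Every optimal density for $1_E$ has conditional means
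$$t_E=\frac{g(s)}s,\qquad t_{E^c}=\frac{1-g(s)}{1-s}.$$
If $t_E=b$ or $t_{E^c}=a$, concavity would make $g$ affine on one side of $s$. Thus $a<t_{E^c}\le1\le t_E<b$.

By Jensen's inequality, the density with these two constant values is feasible, and hence optimal. Some constraint $j$ is tight at it, since otherwise we could raise $t_E$ and lower $t_{E^c}$.

Every optimal density therefore attains equality in Jensen's inequality for $\varphi_j$ on $G$. Its values on $G$ lie in the closed interval $I_G$ where $\varphi_j$ agrees with a fixed supporting line at $t_G$. The restrictions to $G$ of the optimal densities are thus exactly the functions satisfying
$$\xi\in I_G,\qquad\mathbb E[\xi\mid G]=t_G,\qquad P(G)\,\mathbb E[\varphi_i(\xi)\mid G]+P(G^c)\,\varphi_i(t_{G^c})\le0\quad(i\ne j).$$
Necessity of the last inequalities follows from Jensen's inequality on $G^c$. For sufficiency, extend $\xi$ by the constant $t_{G^c}$, so that constraint $j$ holds with equality. Dividing $\xi$ by $t_G$ shows that $\rho^G/(t_GP(G))$ has an envelope (4) with $J-1$ constraints.

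Definability passes to the limit in (9), and $\rho^G(1_C)\le g(P(C))$ for $C\subset G$. Hence Assumption 2.1 holds. On each finite set of values of $Y$, the difference quotients in (9) are uniformly bounded event sums. Their limit satisfies the distributional equations of Theorem 4.4(b), so it is an event sum. ∎

### Part 1: The profile is piecewise linear

We use induction on $J$. For $J=0$, we have $g(s)=\min\{bs,\,1-a(1-s)\}$.

Let $J\ge1$, and suppose that $g$ is not piecewise linear. By definability, it is $C^2$ with $g''\ne0$ on some open interval $I$. Let $k_s(q)=\rho^{E^c}(1_C)$, where $P(E)=s$ and $C\subset E^c$ has probability $q$. By Lemma C.2 and induction, $k_s$ is piecewise linear for $s\in I$.

Apply Lemma C.1 to the costs $(0,\epsilon,1)$ with probabilities $(q_0,q_1,s)$. Dividing $H$ by $\epsilon$ and letting $\epsilon\downarrow0$ shows that
$$K(q_0,q_1,s)=k_s(q_1)-g(s+q_1)+g(s)\tag{10}$$
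is symmetric in its three arguments on the open triangle.

Fix $s\in I$, exchange $q_0$ and $q_1$, and differentiate twice along $q_0+q_1=1-s$. We obtain
$$g''(u)=g''(1+s-u)\qquad\text{for almost every }u\in(s,1).$$
Composing these reflections for nearby values of $s$ gives invariance under all small translations. Thus $g''$ is almost everywhere constant on $(s,1)$, for every $s\in I$.

The same argument with the costs $(0,1,1+\epsilon)$ and the functional $\rho^E$ gives $g''(u)=g''(s-u)$ on $(0,s)$. Hence $g''$ is also almost everywhere constant on $(0,s)$, for every $s\in I$. These intervals overlap as $s$ varies. Therefore $g''=-c$ on $(0,1)$ outside a finite set, with $c\ne0$.

Lemma C.2 now applies to all but finitely many $s$. By (10), the second derivative of $K$ in $q_1$, with $s$ fixed, equals $c$ almost everywhere. By symmetry, so does its second derivative in $s$ with $q_1$ fixed.

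The function $K$ is definable. By the frontier inequality, its singular set approaches the edge $q_1=0$ at only finitely many points. It is therefore $C^2$ on some rectangle $\{s\in I',\ 0<q_1<\delta\}$, and there $K-cs^2/2$ is affine in $s$.

As $q_1\downarrow0$ we have $K\to0$, because $0\le k_s(q_1)\le g(q_1)$ and $g$ is continuous. Thus $-cs^2/2$ is a pointwise limit of affine functions on $I'$. This contradicts $c\ne0$.

### Part 2: The measure is determined by its profile

We prove by induction on $k$ that $\rho=\rho_g$ on laws with $k$ atoms. This holds for $k\le2$.

Let $k\ge3$. Let the two smallest atoms be $z_0<z_1$, with probabilities $1-s-q$ and $q$. Keep the remaining atoms and their probabilities, of total $s$, fixed. For $0\le\epsilon\le z_1-z_0$, let $H(q,\epsilon)$ be the value of $\rho-\rho_g$ when the second atom is moved to $z_0+\epsilon$.

We have $H\le0$, and $H(q,0)=0$ by induction. Moreover, $H$ is convex in $\epsilon$, because $\rho$ is convex and $\rho_g$ is affine in $\epsilon$. Its right derivative at zero has the form
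$$K(q)=\phi(q)-g(s+q)+g(s),\qquad0\le q\le1-s,$$
where $\phi$ is the corresponding derivative of $\rho$. The function $\phi$ is concave, since $\rho$ is concave in the probabilities and its value at $\epsilon=0$ does not depend on $q$. By induction and Lemma C.1,
$$K(0)=K(1-s)=0,\qquad K(q)=K(1-s-q).$$

Let $\mathcal C$ be the finite set of breakpoints of $g$. The formula for $K$ shows that it is concave near every point except possibly $q=c-s$, with $c\in\mathcal C$. By reflection, it is also concave near every point except possibly $q=1-c'$, with $c'\in\mathcal C$. These two exceptional sets are disjoint unless $s=c+c'-1$ for some $c,c'\in\mathcal C$.

For all other $s$, the function $K$ is concave and vanishes at both endpoints, so $K\ge0$. Convexity in $\epsilon$ then gives
$$0\ge H(q,\epsilon)\ge\epsilon K(q)\ge0.$$
Continuity covers the finitely many excluded values of $s$, completing the induction.

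Thus $\rho=\rho_g$ on finitely supported laws, and on all bounded laws by uniform approximation. Since $g$ is nondecreasing, concave and piecewise linear, it is a finite convex combination of functions $\min(s/\alpha_i,1)$. Hence $\rho$ is a finite mixture of CVaRs. ∎
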